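# Online Multi-Depot Routing for Total Return Time: Tight Randomized Bounds on the Line, with and without Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang, Jaillet and Zhou close their study of multi-depot routing without communications with an online problem in which each of $m$ servers pays the time at which it returns from its own requests. They observe that no static partition has a sublinear competitive ratio, and suggest partitions that change with time. We show that on the real line, for worst-case depots, the best ratio of such a partition is $(1+o(1))\ln m/\ln\ln m$. The lower bound holds for randomized partitions and equally spaced depots, and a deterministic partition attains it for all depots. In every metric space, we obtain $O(\log m/\log\log m)$ with randomization and $O(\log^3 m/\log\log m)$ without.

Communications reduce this loss but do not remove it. On the real line, for worst-case depots, the best ratio of a randomized online algorithm with full communications is $\Theta(\log\log m)$. The hard instances come from a critical branching process. All randomized bounds are against an oblivious adversary, and randomized partitions use a seed shared in advance.

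## 1 Introduction

A vehicle is often paid for from the start of the shift until it is back at its depot, and one that gets no work costs nothing. Under this cost, early requests should go to nearby vehicles, while late requests should be concentrated on a few. If the vehicles cannot communicate, this must be arranged beforehand, by territories that change with the clock.

Hwang, Jaillet and Zhou [9] raise this problem in their Section 4. They note that static partitions cannot give a sublinear competitive ratio and that a reduction to the offline problem is not readily available. They name time-dependent partitions as a candidate solution. We ask how good these partitions can be, and how much of their loss is caused by the lack of communications.

### 1.1 Our Contributions

For worst-case depots on the real line, the answer is as follows.

| Class of algorithms | Best competitive ratio |
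|---|---|
| Static partitions | $\Omega(m)$ [9] |
| Time-dependent partitions, deterministic or randomized | $(1+o(1))\ln m/\ln\ln m$ |
| Full communications, randomized | $\Theta(\log\log m)$ |

First, in Section 3.1, we prove the lower bound for time-dependent partitions and match it on the real line, including the leading constant.

Second, in Section 3.2, we show that for randomized partitions no metric space is worse than the line by more than a constant factor. We also give a deterministic reduction to the offline problem. If every subset of the depots has an $\alpha$-approximated static partition, then some time-dependent partition is $O(\alpha\log m/\log\log m)$-competitive. The line, where $\alpha=O(1)$, shows that the factor $\log m/\log\log m$ is necessary.

Third, in Section 4, we prove both bounds in the last row of the table.

### 1.2 Related Work

**Distributed routing.** The model comes from [9]; see also Hwang's thesis [8]. We know of no earlier sublinear upper bound for this objective, and of no superconstant lower bound beyond static partitions. Our scheme for the line ranks depots by the divisibility of their indices, as the Level partition of [9] does.

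**Online routing and covering.** Ausiello et al. [1] introduce the online TSP and the strategy of returning home to replan. The ratio $\log n/\log\log n$ is known for online facility location [7] and for non-clairvoyant service with delay on a uniform line [15]. Our Theorems 3.1 and 3.2 balance the number of scales against the gap between them in a similar way. The game in Section 4 resembles Meyerson's parking permit problem [13], except that prices are proportional to length and demands arrive in order of size. Bateman and Katz [2] use critical percolation on a tree to build sets of large total size and small union. We use the same idea to defeat online algorithms.

**Metric partitions.** Our randomized scheme combines the random priorities of Calinescu, Karloff and Rabani [3], the widely varying random radii of Fakcharoenphol et al. [5], and sampled levels as in Thorup and Zwick [14]. Our deterministic reduction uses density nets [4], selected by the rule of Mettu and Plaxton [12]. We apply it to static partitions built from the sparse partitions of Jia et al. [10].

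## 2 Problem Formulation

### 2.1 The Return-Time Problem

Let $X$ be a set of $m$ distinct depots in a metric space $(\mathbb M,d)$. Each depot has one server, which we identify with it. A trip from $p$ to $q$ takes time $d(p,q)$, and a server may wait or turn back at any moment. We assume throughout that $m$ is sufficiently large.

An instance $I$ is a finite set of requests $(r,p)$, with release date $r\ge0$ and location $p$. Each request is assigned to one server, which must visit $p$ at time $r$ or later. The *return time* $C_x$ is the time at which server $x$ is home with all its own requests served. It is $0$ if $x$ has none. The cost is $\sum_xC_x$, and $OPT(I)$ is the least cost when $I$ is known in advance.

**Definition 2.1.** A *time-dependent partition* is a map $f:\mathbb R_{\ge0}\times\mathbb M\to X$, fixed before the instance. Request $(r,p)$ is assigned to $f(r,p)$ and revealed only to that server, at time $r$. A randomized partition is a random such map.

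**Definition 2.2.** An algorithm with *full communications* sees every request at its release date and controls all servers. It may delay assigning a request, but must do so irrevocably by the time the request is served.

An algorithm is *$c$-competitive* if its cost satisfies $\mathbb E\,ALG(I)\le c\,OPT(I)$ for every fixed $I$. As in [9], a static partition is *$\alpha$-approximated* if, without release dates, its total tour length is always at most $\alpha$ times the optimum.

**Remark 2.1.** The main online objective of [9], its Equation (2), charges every server until the last request of the whole instance is served. Theorem 2.1 of [9] asserts the ratio $\alpha+2$ for it. The proof works if each server instead pays the larger of its own return time and the last release date. With Equation (2) as written, the statement fails.

To see this, put the depots on a segment in the unit square of $\mathbb R^2$, so that $\alpha=O(\log m)$ by [9, Theorem 3.2]. Fix a deterministic distributed algorithm. The trajectories that its servers follow when given no requests have area zero. Hence some region contains finite subsets of the square that avoid these trajectories and have arbitrarily large tour length $L$. Release such a set at time $0$. One server must visit all of it, so the cost under Equation (2) is at least $m(L-\sqrt2)$. Sharing the tour equally costs $L+O(m)$. The ratio is therefore at least $m$. We use only the single-server rule from that proof.

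### 2.2 Reduction to a Single Tour

For a set $S$ of requests, let $r(S)$ be its last release date and let $TSP_x(S)$ be the length of a shortest tour through $x$ and its locations. Both are $0$ if $S$ is empty. If $I_x$ is the set assigned to $x$, define
$$W(I)=\sum_x TSP_x(I_x)+2\sum_x r(I_x).$$
We call the first sum the *travel* and $\sum_xr(I_x)$ the *waiting*. An instance is *$L$-bounded* if $r(I)\le L$ and $TSP_x(I)\le L$ for some depot $x$.

**Lemma 2.1.** Every schedule has $C_x\ge\max\{r(I_x),TSP_x(I_x)\}$, and the servers can achieve cost at most $W(I)$ online. A time-dependent partition is $c$-competitive if $\mathbb E\,W(I)\le cL$ for all $L$ and all $L$-bounded $I$.

*Proof.* The first claim is immediate. For the second, use the rule of [9]: on receiving a request, a server goes home and then follows a shortest tour of all its requests. It starts its last tour by time $2r(I_x)$.

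For the third, split an instance according to an optimal solution. The part served by $x$ is $C_x$-bounded. Since $f$ assigns each request without regard to the others, $W$ is subadditive over these parts. ∎

All our partitions assign $(0,x)$ to $x$ for $x\in X$, so we may assume $L>0$. On the real line, a *cell* is a dyadic interval $[a2^j,(a+1)2^j)$ with $a,j\in\mathbb Z$, and $|\cdot|$ denotes length.

## 3 Time-Dependent Partition Schemes

### 3.1 The Real Line

A server may stay active for a long time, but it can take early requests only near its depot. Consequently, each new time scale needs a nearly new set of servers to cover the line.

**Theorem 3.1.** For the depots $X=\{0,1,\dots,m-1\}\subset\mathbb R$, every randomized time-dependent partition has competitive ratio at least $(1-o(1))\ln m/\ln\ln m$.

*Proof.* Suppose that the ratio is $c\le\ln m$. Put
$$\varepsilon=\frac1{\ln\ln m},\qquad \lambda=\frac{\ln m}{\varepsilon},\qquad \Gamma=\frac\lambda\varepsilon,\qquad k=\lfloor\log_\Gamma(\varepsilon m)\rfloor .$$
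Let $I$ consist of the $km$ requests $(\Gamma^j,p)$ with $1\le j\le k$ and $p\in X$. One server can wait until time $\varepsilon m$ and then sweep the line, so $OPT(I)\le(2+\varepsilon)m$.

Call a request $(t,p)\in I$ *near* if $|f(t,p)-p|\le\lambda t$. The instance consisting of this request alone has optimum $t$. Thus $2\,\mathbb E|f(t,p)-p|\le ct$, and by Markov's inequality the request is near with probability at least $1-\varepsilon/2$.

Consider a server $x$ whose last release date in $I$ is $\Gamma^j$. Then $C_x\ge\Gamma^j\ge1/\varepsilon$. Its requests with this date lie at distinct integers, so there are at most $C_x/2+1\le(1/2+\varepsilon)C_x$ of them. The number of its near requests with earlier dates is at most
$$\sum_{1\le i<j}(2\lambda\Gamma^i+1)\le6\lambda\Gamma^{j-1}\le6\varepsilon C_x .$$
Summing over the servers and taking expectations gives
$$(1-\varepsilon/2)km\le(1/2+7\varepsilon)\,\mathbb E\,ALG(I)\le(1/2+7\varepsilon)(2+\varepsilon)cm .$$
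Hence $c\ge(1-O(\varepsilon))k=(1-o(1))\ln m/\ln\ln m$. ∎

**The Dyadic Partition.** Let $x_1<\dots<x_m$ be arbitrary depots in $\mathbb R$. Fix an integer $b\ge2$ and $\varepsilon\in(0,1]$. Put $\lambda=(b+1)/\varepsilon$ and $A_i=\{x_j:b^i\text{ divides }j\}$.

The cell of a request $(r,p)$ with $r>0$ is the one that contains $p$ and has length in $[\lambda r,2\lambda r)$. The *level* of the request is the largest $i$ for which $A_i$ meets this cell. It is $0$ if the cell has no depot or if $r=0$. A request of level $i$ goes to the nearest depot of $A_i$, with ties broken to the left.

**Theorem 3.2.** For suitable $b$ and $\varepsilon$ depending only on $m$, the Dyadic partition is $(1+o(1))\ln m/\ln\ln m$-competitive for every set of $m$ depots in $\mathbb M=\mathbb R$.

The proof is in Appendix A.1.

### 3.2 General Depot Configurations

**The Priority Partition.** Fix an integer $b\ge2$ and put $k=\lceil\log_bm\rceil$. Draw a shift $\xi$ and labels $u_x$, $x\in X$, independently and uniformly from $(0,1)$. The *level* of $x$ is $\min\{k,\lfloor\log_b(1/u_x)\rfloor\}$.

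For $j\in\mathbb Z$, let $R_j=b^{j+\xi}$, and let $X_j(p)$ be the set of depots within distance $R_j$ of $p$. The *leader* $w_j(p)$ is the member of $X_j(p)$ with the smallest label. If $X_j(p)$ is empty, the leader is a symbol $\bot$ of level $-1$. Scale $j$ is *active* at $p$ if $w_j(p)$ has a higher level than $w_{j-1}(p)$.

A request $(0,x)$ with $x\in X$ goes to $x$. For any other request, let $j(r,p)$ be the least $j$ with $R_j\ge\max\{br,d(p,X)\}$. The request goes to the leader at the largest active scale not exceeding $j(r,p)$. If there is no such scale, then $p$ is a depot and takes the request itself.

**Theorem 3.3.** For suitable $b$, the Priority partition is $O(\log m/\log\log m)$-competitive for every set of $m$ depots in every metric space.

The next theorem is the deterministic reduction. The two proofs are in Appendices A.2 and A.3.

**Theorem 3.4.** Suppose that for every nonempty $A\subseteq X$, the space $\mathbb M$ has an $\alpha$-approximated static partition for the depot set $A$, where $\alpha\ge1$. Then $X$ has a deterministic $O(\alpha\log m/\log\log m)$-competitive time-dependent partition.

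For $\sigma,\tau\ge1$, call a finite metric space *$(\sigma,\tau)$-sparse* if, for every $\Delta>0$, it has a partition into parts of diameter at most $\Delta$ such that every ball of radius $\Delta/\sigma$ meets at most $\tau$ parts. Subsets inherit this property.

Every $m$-point metric is $(O(\log m),O(\log m))$-sparse [10]. Metrics of bounded doubling dimension [10], trees [6, Theorem 8] and graphs excluding a fixed minor [6, Corollary 3] are $(O(1),O(1))$-sparse. The following lemma is a routine Whitney-type decomposition, as used for Lipschitz extension [11]. Appendix A.4 proves it for completeness.

**Lemma 3.1.** If $X$ is $(\sigma,\tau)$-sparse, then every metric space containing $X$ has a $150\sigma\tau$-approximated static partition.

Combining this lemma with Theorem 3.4 gives the following.

**Corollary 3.1.** Every depot configuration has a deterministic $O(\log^3m/\log\log m)$-competitive time-dependent partition. The ratio is $O(\log m/\log\log m)$, in any ambient space, if the distances between depots come from a line, a tree, a space of bounded doubling dimension or a graph excluding a fixed minor.

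## 4 Full Communications on the Real Line

**Theorem 4.1.** Let $\mathbb M=\mathbb R$. For $X=\{0,\dots,m-1\}$, every randomized online algorithm with full communications has competitive ratio $\Omega(\log\log m)$. For every set of $m$ depots, some such algorithm has ratio $O(\log\log m)$.

Both bounds pass through one game.

**The Cell Game.** Finitely many cells are *presented*, each cell $K$ at time $|K|$. A player may *buy* a cell $Q$ only at time $|Q|$, after seeing the cells presented at that time, and pays $|Q|$. Every presented cell must be contained in a bought cell. A player who knew the future would pay exactly the length of the union of the presented cells.

**The Branching Instance.** Let $n_h=2^{h+1}-2$, so that $n_h=2n_{h-1}+2$. We define a random family $G_h(Q)$ of subcells of $Q$, all of length at least $2^{-n_h}|Q|$. Let $G_0(Q)=\{Q\}$. For $h\ge1$, put $s=2^{-n_{h-1}-1}|Q|$ and take the union of two parts, with all choices independent.

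- *Early part.* In every subcell $P$ of $Q$ of length $s$, choose one half $P'$ uniformly at random and include $G_{h-1}(P')$.
- *Late part.* Choose one half $Q'$ of $Q$ uniformly at random and include $G_{h-1}(Q')$.

Early cells have length at most $s/2$, and late cells have length at least $s$. The copies that contain a fixed point form a critical branching process, which makes the union small. The player cannot exploit this, because it must decide whether to postpone the early cells before it learns $Q'$.

**Lemma 4.1.** The union of $G_h(Q)$ has expected length at most $4|Q|/(h+4)$. Every online player pays at least $|Q|$ in expectation on $G_h(Q)$.

**Lemma 4.2.** Let $H\ge1$. Suppose that the lengths of all presented cells belong to a known set of $2^H$ consecutive powers of two. Then some randomized player pays in expectation at most $400H$ times the length of their union.

These lemmas are proved in Appendices A.5 and A.6.

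*Proof of Theorem 4.1.* For the lower bound, take the largest $h$ with $2^{n_h}\le m$, so that $h=\Theta(\log\log m)$. Let $Q=[0,2^{n_h})$. For each $K\in G_h(Q)$, release a request at time $|K|$ at the left endpoint of $K$, which is a depot.

For each maximal cell $K$ of the family, the server at its left endpoint can wait until time $|K|$, sweep $K$ and be home by time $3|K|$. Hence $\mathbb E\,OPT\le12|Q|/(h+4)$.

An online routing algorithm defines a player. At each time $t=2^j$, buy the cells of length $t$ that contain a request served during $(t/2,t]$. The request of $K$ is served at time $|K|$ or later, so $K$ is covered.

Up to time $t$, server $x$ stays within distance $t$ of its depot. It therefore causes at most three purchases at time $t$, and none when $t\ge2C_x$. These cost at most $12C_x$ in total. Lemma 4.1 gives $\mathbb E\,ALG\ge|Q|/12$, so the ratio is at least $(h+4)/144$.

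For the upper bound, serve each request $(0,x)$ with $x\in X$ at no cost. For any other request $(r,p)$, present the shortest cell that contains $p$ and has length at least $\max\{r,d(p,X)\}$.

When a cell $Q$ is bought, consider the unassigned requests whose cells it contains. If there are any, assign them to one depot within distance $|Q|$ of $Q$. Their tour has length at most $4|Q|$, and they are assigned at time $|Q|$. By Lemma 2.1, with assignment times as release dates, the routing cost is at most six times the player's payment.

Put $H=\lceil\log_2\log_2m\rceil$ and $N=2^{2^H}\ge m$. For each $i\in\mathbb Z$, run the player of Lemma 4.2 on the cells with length in $(N^{i-1},N^i]$, and let $U_i$ be their union. It remains to show that $\sum_i|U_i|=O(OPT)$. This sum is subadditive, so consider an $L$-bounded instance.

All its cells are shorter than $2L$, so $|U_i|\le5L$, and $U_i$ is empty if $N^{i-1}\ge L$. Also, $U_i$ lies within distance $2N^i$ of $X$, so $|U_i|\le4mN^i$. The indices with $N^i\le L/m$ thus contribute at most $8L$, and at most two other indices contribute. Hence $\sum_i|U_i|\le18L$. ∎

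## 5 Open Problems

**Open Problem 1.** What is the best ratio of a deterministic time-dependent partition in general metric spaces?

Corollary 3.1 pays the full static ratio at each level, which seems wasteful.

**Open Problem 2.** What is the best deterministic ratio with full communications on the real line?

It is $\Omega(\log\log m)$ by Theorem 4.1 and $O((\log\log m)^2)$ by Remark A.1.

**Open Problem 3.** Does randomization with full communications achieve $O(\log\log m)$ in every metric space?

Our best general bound is Theorem 3.3, which uses no communications.

## A Appendix

### A.1 Proof of Theorem 3.2

Let $I$ be $L$-bounded. Its locations lie in an interval $J$ of length at most $L/2$ that contains a depot. The levels range from $0$ to $k=\lfloor\log_bm\rfloor$, and by subadditivity we may treat them separately. Let $S_i$ be the greatest length of a cell of a level-$i$ request, or $0$ if there is none.

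Every $S_i$ is less than $2\lambda L$. A cell determines its level, and at most $2+L/(2R)$ cells of length $R$ meet $J$. So at most this many levels have $S_i=R$. The levels with $S_i\le L/(k+1)$ contribute at most $L$ to $\sum_iS_i$. Therefore, with $R$ ranging over powers of two,
$$\sum_iS_i\le L+\sum_{L/(k+1)<R<2\lambda L}(2R+L/2)=O\big(\lambda+\log(k+1)\big)L. \tag{1}$$

*Travel.* For $i\ge1$, the servers used at level $i$ lie within distance $S_i$ of $J$. Each travels twice across an interval inside its own Voronoi region for $A_i$. These regions have disjoint interiors, so the travel is at most $2(|J|+2S_i)\le L+4S_i$. At level $0$, the servers lie within distance $L/2$ of $J$, and the travel is at most $3L$.

*Waiting.* The maximal cells among those of the level-$i$ requests are disjoint and meet $J$. Their total length is at most $L/2+2S_i$.

Such a cell $Q$ contains no depot of $A_{i+1}$, and hence at most $b-1$ depots of $A_i$. The level-$i$ requests whose cells lie in $Q$ thus go to at most $b+1$ servers. Their release dates are at most $|Q|/\lambda$. The waiting at level $i$ is therefore at most $\varepsilon(L/2+2S_i)$.

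Summing over the levels and using (1),
$$W(I)\le\Big((1+\varepsilon)(k+1)+O\big(b/\varepsilon+\log(k+1)\big)\Big)L .$$
Take $\varepsilon=1/\ln\ln m$ and $b=\lceil\ln m/(\ln\ln m)^3\rceil$. Then $k=(1+o(1))\ln m/\ln\ln m$ and $b/\varepsilon=o(k)$. Lemma 2.1 completes the proof. ∎

### A.2 Proof of Theorem 3.3

*Two estimates on labels.* For $Y\subseteq X$, let $D(Y)$ be the set of members of $Y$ whose level is highest in $Y$. Put $\pi(Y,Z)=|Y\triangle Z|/|Y\cup Z|$, with $\pi(\emptyset,\emptyset)=0$. The leaders of $Y$ and $Z$ differ exactly when the smallest label of the union lies in $Y\triangle Z$, which has probability $\pi(Y,Z)$. We claim that
$$\mathbb E|D(Y)|\le b+1,\qquad \mathbb E|D(Y)\setminus D(Z)|\le4b\,\pi(Y,Z). \tag{2}$$

Let $n=|Y|\ge1$ and $x\in Y$. Let $\mu$ be the smallest label in $Y\setminus\{x\}$, or $1$ if $n=1$. Then $\mathbb E\mu=1/n$ and $\mathbb E\mu^2\le2/n^2$. If $x\in D(Y)$, then either $x$ has level $k$ or $u_x<b\mu$. This has probability at most $1/m+b/n\le(b+1)/n$, which gives the first bound.

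Suppose that $x\in Y\cap Z$ belongs to $D(Y)\setminus D(Z)$. Then some $z\in Z\setminus Y$ has a higher level than all of $Y$. This forces $u_z<\mu$ and $u_x<b\mu$, which for a given pair $x,z$ has probability at most $b\,\mathbb E\mu^2\le2b/n^2$. Hence
$$\mathbb E|D(Y)\setminus D(Z)|\le\frac{(b+1)|Y\setminus Z|+2b|Z\setminus Y|}{n}\le\frac{2b|Y\triangle Z|}{n}.$$
This gives the second bound if $n\ge|Y\cup Z|/2$. Otherwise $\pi(Y,Z)>1/2$, and the second bound follows from the first.

*An estimate on radii.* For any points $p,q$,
$$\mathbb E_\xi\sum_jR_j\,\pi\big(X_j(p),X_j(q)\big)\le\Lambda\,d(p,q),\qquad\text{where }\Lambda=\frac{1+\ln m}{\ln b}. \tag{3}$$
Indeed, order the depots by distance to $\{p,q\}$. The $i$th depot lies in the symmetric difference only if $R_j$ falls in a fixed interval of length at most $d(p,q)$. In that case the union has at least $i$ members. For any interval $F\subset[0,\infty)$, substituting $R=b^{j+\xi}$ gives $\mathbb E\sum_jR_j\mathbf 1[R_j\in F]=|F|/\ln b$. Summing with weights $1/i$ proves (3).

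Now let $I$ be $L$-bounded. List a depot $p_0$ and the locations $p_1,p_2,\dots$ in tour order, so that $\sum_td(p_{t-1},p_t)\le L$. Let $J$ be the least index with $R_J\ge bL$. No request uses a scale above $J$, and $\sum_{j\le J}R_j\le2b^2L$.

Let $N_j$ count the steps $t$ with $w_j(p_{t-1})\ne w_j(p_t)$, and put $\Phi=\sum_{j\le J}R_j(1+N_j)$. By (3),
$$\mathbb E\Phi\le(2b^2+\Lambda)L .$$

*Travel.* Fix $j\le J$. Cut the sequence into *runs* wherever $w_j$ changes, and cut the runs into *pieces* wherever $w_{j-1}$ changes. Scale $j$ is active on all of a piece or on none of it.

For each run whose leader is a depot, that server goes to the first point, passes through the pieces in order, and returns home. It visits every point of an active piece. In an inactive piece, it goes directly from the first point to the last. Over all $j$, these walks take every server to all its requests, except possibly those at its own depot. Their length has four components.

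1. Leaving and returning cost at most $2R_j$ per run, and at most $2\Phi$ in total.
2. At most $k+1$ scales are active at any point. Steps inside active pieces thus cost at most $(k+1)L$.
3. On an inactive piece of such a run, $w_{j-1}$ is a single depot, so the shortcut costs at most $2R_{j-1}$. There are at most $1+N_j+N_{j-1}$ pieces, so the total is at most $3\Phi$.
4. A step between two pieces of such a run has length $\delta\le2R_j$. The steps with $\delta\le R_{j-1}$ cost at most $\sum_{j\le J}R_{j-1}N_{j-1}\le\Phi$. Otherwise $\delta/2\le R_j<b\delta$, which holds for at most two scales per step. These steps cost at most $2L$.

The travel is therefore at most $6\Phi+(k+3)L$.

*Waiting.* Consider a request with $r>0$, and let $j=j(r,p)$. Then $r\le R_j/b$, and its server belongs to $D(X_j(p))$. Writing $D_{j,t}=D(X_j(p_t))$, the waiting is at most
$$\sum_{j\le J}\frac{R_j}b\Big(|D_{j,0}|+\sum_{t\ge1}|D_{j,t}\setminus D_{j,t-1}|\Big).$$
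Apply (2) with $\xi$ fixed, and then (3). The expectation is at most $(3b^2+4\Lambda)L$.

Thus $\mathbb E\,W(I)=O(b^2+\ln m/\ln b)L$. Take $b=\lceil(\ln m)^{1/3}\rceil$ and apply Lemma 2.1. ∎

### A.3 Proof of Theorem 3.4

Put $b=\lceil(\ln m)^{1/3}\rceil$ and $k=\lfloor\log_bm\rfloor$. For $0\le i\le k$, let $\rho_i(p)$ be the distance from $p$ to its $b^i$-th nearest depot. These functions are $1$-Lipschitz and nondecreasing in $i$. Let $\rho_{k+1}=\infty$.

To form $A_i$, scan the depots in nondecreasing order of $\rho_i$. Select $x$ if all previously selected depots are farther than $2\rho_i(x)$ from it. Then $A_0=X$, and two properties hold.

(a) $d(p,A_i)\le5\rho_i(p)$ for every $p$.

Indeed, the depot $x$ nearest to $p$ has $d(p,x)\le\rho_i(p)$ and $d(x,A_i)\le2\rho_i(x)\le4\rho_i(p)$.

(b) If $2s<\rho_{i+1}(p)$, then at most $b$ members of $A_i$ lie within distance $s$ of $p$.

Indeed, distinct members $y,y'$ satisfy $d(y,y')>2\max\{\rho_i(y),\rho_i(y')\}$. If at least two lie within distance $s$ of $p$, then each of them has $\rho_i(y)<s$. Their closed balls of radius $\rho_i(y)$ are disjoint, and each contains at least $b^i$ depots. All these balls lie within distance $2s$ of $p$, where there are fewer than $b^{i+1}$ depots.

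*The partition.* The *scale* of a request $(r,p)$ with $r>0$ is the least integer power $R$ of $b$ with $R\ge br$. Its *level* is the largest $i\in\{1,\dots,k\}$ with
$$\rho_i(p)\le\Big(2-\frac i{k+1}\Big)R .$$
The level is $0$ if there is no such $i$ or if $r=0$. Assign a level-$i$ request by the static partition for $A_i$. Note that a level-$i$ request with $r>0$ has $\rho_{i+1}(p)>R\ge br$.

Let $I$ be $L$-bounded. Let $S_i<b^2L$ be the largest scale of a level-$i$ request, or $0$ if there is none.

Suppose that requests at $p$ and $q$ have the same scale $R$, and the first has level $i$. Put $a=\lceil(k+1)L/R\rceil$. If $i>a$, then $\rho_{i-a}(q)\le\rho_i(p)+L$, so the second has level at least $i-a$. Hence at most $2+(k+1)L/R$ levels occur at scale $R$. At most two scales lie in $(L,b^2L)$, so
$$\sum_iS_i\le3(k+1)L+4b^2L. \tag{4}$$

*Travel.* Let $T_i$ be the travel at level $i$. For $i\ge1$, property (a) lets one depot of $A_i$ visit all level-$i$ requests by a tour of length at most $L+20S_i$. For $i=0$, length $L$ suffices. Thus $T_i\le\alpha(L+20S_i)$.

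*Waiting.* Fix $i$, and consider the servers with a level-$i$ request of positive release date. Let $(r_x,p_x)$ be the last such request of $x$. If there are at most $b$ such servers, then $\sum_xr_x\le S_i$.

Otherwise, follow the tour of length at most $L$, making a round trip from each $p_x$ to $x$. This closed walk has length at most $L+T_i$. Cut it into one arc per server, beginning with that server's round trip. By (b), the $b+1$ consecutive arcs starting at $p_x$ reach a point farther than $br_x/2$ from $p_x$. Summing over $x$ gives
$$\frac b2\sum_xr_x\le(b+1)(L+T_i).$$

In both cases, the waiting is at most $S_i+3(L+T_i)$. With (4), we obtain $W(I)=O(\alpha(k+b^2))L$, and Lemma 2.1 applies. ∎

### A.4 Proof of Lemma 3.1

Assign each depot to itself. If $2^{j-1}<d(p,X)\le2^j$, use the sparse partition of $X$ with $\Delta=3\sigma2^j$. Assign $p$ to a fixed representative of the part containing its nearest depot. This server is within distance $4\sigma2^j$ of $p$.

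By subadditivity, it suffices to consider requests outside $X$ on one tour of length $L$ from a depot. Cut their sequence greedily into blocks. A block that starts at $p$ takes all following requests within distance $h/2$ along the tour, where $h=d(p,X)$. The tour covers distance at least $h/2$ before it reaches the next block or ends. So the values $h$ sum to at most $2L$.

Within a block, $h/2\le2^j<3h$, which allows three values of $j$. For a fixed $j$, the nearest depots of the requests are within distance $3\cdot2^j$ of each other, so they meet at most $\tau$ parts. The block thus uses at most $3\tau$ servers. Each needs a tour of length at most $24\sigma h+h/2\le25\sigma h$ for it. The total is at most $150\sigma\tau L$. ∎

### A.5 Proof of Lemma 4.1

Let $q_h$ be the probability that $G_h(Q)$ covers a given point of $Q$. The two parts cover it independently, each with probability $q_{h-1}/2$. Thus $q_0=1$ and $q_h=q_{h-1}-q_{h-1}^2/4$. It follows that $1/q_h\ge1/q_{h-1}+1/4$, so $q_h\le4/(h+4)$.

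For the second claim, fix the player's random bits. For each presented cell $K$, let $K^*$ be the smallest bought cell containing it. We use only one property of the rule $K\mapsto K^*\supseteq K$: whether $|K^*|\le t$ is determined by the presented cells of length at most $t$.

Let $\operatorname{cost}(Q)$ be the total length of the distinct cells $K^*\cap Q$ with $K\in G_h(Q)$. The player pays at least this much. We prove by induction that $\mathbb E\operatorname{cost}(Q)\ge|Q|$ for every rule with the stated property. This is clear for $h=0$.

Let $h\ge1$, and define $\operatorname{cost}(P')$ and $\operatorname{cost}(Q')$ in the same way for the copies of $G_{h-1}$. After conditioning on all choices other than those inside one copy, the rule retains the property for that copy. By induction,
$$\mathbb E\sum_P\operatorname{cost}(P')\ge|Q|/2,\qquad\mathbb E\operatorname{cost}(Q')\ge|Q|/2 .$$

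Let $Z$ be the union of those $P$ that contain an early cell $K$ with $|K^*|\ge s$. The set $Z$ is determined at time $s/2$, so it is independent of $Q'$. Hence $\mathbb E|Z\setminus Q'|=\mathbb E|Z|/2$.

Split the cells counted in $\operatorname{cost}(Q)$ by length. Those of length at most $s/2$ have total length at least
$$\sum_P\operatorname{cost}(P')-|Z|/2 .$$
This is because the early cells with $|K^*|\ge s$ add only the cell $P'$ to $\operatorname{cost}(P')$, and only when $P\subseteq Z$.

The cells of length at least $s$ cover $Z$ and include $K^*\cap Q$ for every late $K$. We claim that their total length is at least
$$\operatorname{cost}(Q')+|Z\setminus Q'| .$$
If $Q$ is not among them, the two terms are supplied by cells in different halves of $Q$. If $Q$ is among them, its length pays for both the cell $Q'$ and the set $Z\setminus Q'$. Every other cell counted in $\operatorname{cost}(Q')$ is also counted in $\operatorname{cost}(Q)$.

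Add the two bounds and take expectations. The terms involving $Z$ cancel, which leaves $\mathbb E\operatorname{cost}(Q)\ge|Q|$. ∎

### A.6 Proof of Lemma 4.2

Put $B=80H$ and $\delta=2/B$. For $0\le h\le H$, we define a procedure $\mathcal P_h(Q)$ that handles presented subcells of $Q$ with lengths $2^{-i}|Q|$, $0\le i<2^h$.

The procedure $\mathcal P_0(Q)$ buys $Q$ if it is presented. For $h\ge1$, put $s=2^{-2^{h-1}}|Q|$. Call a subcell of $Q$ *large* if it is longer than $s$, and *small* otherwise. The cell $Q$ itself is large.

1. Run $\mathcal P_{h-1}$ on the small presented cells, separately in each subcell of length $s$. Let $U$ be the union of these presented cells, which is known at time $s$.
2. Draw $\theta$ uniformly from $[\delta,\delta+1/2]$. Call a large cell $K$ *dense* if its density $|K\cap U|/|K|$ exceeds $\theta$. Buy each maximal dense cell at its own time.
3. Run $\mathcal P_{h-1}(Q)$, with fresh random bits, on the large presented cells that lie in no dense cell.

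This procedure is online and covers every presented cell. We claim that if the presented cells cover a fraction $\beta$ of $Q$, the expected payment is at most $\varphi_h(\beta)|Q|$, where
$$\varphi_h(\beta)=(4B+80h)\beta-B\beta^2 .$$
Running $\mathcal P_H$ in each cell of the greatest allowed length then proves the lemma, since $\varphi_H(\beta)\le400H\beta$.

The claim holds for $h=0$, where $\beta\in\{0,1\}$. Let $h\ge1$, normalize $|Q|=1$, and write $\varphi=\varphi_{h-1}$. On $[0,1]$, this function is concave with slope between $2B$ and $5B$. Put $u=|U|$ and $v=\beta-u$.

*Step 1.* Let $g(z)$ be the density of $U$ in the cell of length $s$ containing $z$, and put $V=\int_Q(g-u)^2$. By induction, the expected payment is at most
$$\int_Q\varphi(g)=\varphi(u)-BV. \tag{5}$$

*Step 2.* Let $M(z)\ge u$ be the greatest density of a large cell containing $z$. The densities in successively smaller cells form a martingale from $u$ to $g$. Doob's $L^2$ maximal inequality gives $\int_Q(M-u)^2\le4V$.

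A point $z$ lies in a dense cell with probability at most $2(M(z)-\delta)_+$. Using $(y-\delta)_+\le y^2/(4\delta)$, the expected payment is at most
$$2u+2\int_Q(M-u-\delta)_+\le2u+\frac{2V}\delta=2u+BV. \tag{6}$$

*Step 3.* Let $K$ be a maximal large presented cell, with density $\beta_K$. A presented cell inside $K$ reaches Step 3 only if $\theta\ge\max\{\beta_K,u\}$. The probability of this event is at most
$$\big(1-2\max\{\beta_K,u\}+2\delta\big)_+\le(1-\beta_K)(1-u+8\delta).$$
Here we used $(1-\beta_K)(1-u)\ge1-2\max\{\beta_K,u\}$, and that the left side vanishes unless $\beta_K\le3/4$.

Since $\sum_K(1-\beta_K)|K|=v$, the union of the cells that reach Step 3 has expected length at most $v(1-u)+8\delta v$. By induction, Jensen's inequality and the slope bounds, the expected payment is at most
$$\varphi\big(v(1-u)\big)+40B\delta v\le\varphi(v)-2Buv+80v. \tag{7}$$

Finally, $\varphi(u)+\varphi(v)-2Buv=\varphi(u+v)$. Adding (5), (6) and (7) gives at most $\varphi(\beta)+80\beta=\varphi_h(\beta)$. ∎

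**Remark A.1.** With the fixed threshold $\theta=1/(h+1)$, the procedure is deterministic and pays at most $(h+1)^2\beta$ when $|Q|=1$. By induction, the three steps cost at most $h^2u$, $u/\theta$ and $h^2v/(1-\theta)$, respectively, and these sum to at most $(h+1)^2(u+v)$. The proof of Theorem 4.1 then gives a deterministic $O((\log\log m)^2)$-competitive algorithm with full communications on the real line.
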